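# Byzantine Resilient Online Few-Shot Learning of a Drifting Representation, without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated few-shot learning with no separate representation learning phase. Regression tasks in $\mathbb R^n$ with Gaussian features arrive in an adversarial order, and the $r$-dimensional subspace that they approximately share may drift. Any number of nodes may be Byzantine. The attacker knows the entire past, but not the samples that are yet to be drawn. We give a polynomial-time algorithm that maintains a representation of dimension $k\ge r$, uses $O(k)$ samples per task, and receives one $n$-vector from each node. It gives every honest task a risk within a constant factor of a $k$-dimensional estimation error plus the approximation error of the unknown subspace, with a bounded number of exceptions. In $T$ rounds this number is about $rT/(k+1)$, plus $O(n/k)$ per unit of a logarithmic measure of drift that includes the start-up. No task diversity, incoherence or initialization is needed. The coefficient $r/(k+1)$ is optimal among methods that predict within a published $k$-dimensional subspace, and the order $n/k$ is optimal among all methods. With weaker constants, the guarantee extends to unknown, well-conditioned, task-specific feature covariances and to smooth strongly convex losses.

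## 1. Introduction

A regression task in $n$ dimensions can be learned from about $r$ samples if its coefficient vector lies in a known $r$-dimensional subspace. Multi-task representation learning estimates this subspace from related tasks (Du, Hu, Kakade, Lee, & Lei, 2020). AltGDmin and FedRep do so efficiently (Nayer & Vaswani, 2023; Collins, Hassani, Mokhtari, & Shakkottai, 2021). Singh and Vaswani (2024a) made AltGDmin resilient to Byzantine nodes by taking a median of the nodes' subspace estimates.

A median needs most of its inputs to be accurate. Their method therefore requires an honest majority, and each group of nodes must hold enough data to estimate the whole subspace. The subspace is fixed, and an incoherent collection of training tasks must be available before any few-shot prediction is made.

At the end of their paper, Singh and Vaswani observe that few-shot learning is nearly the same problem as online subspace tracking. We take up this online problem in its Byzantine form. Every task is a few-shot task and is seen only once. No node can estimate even one direction of the subspace by itself. The center must still learn the representation and follow its changes, although a real change and a coordinated attack can look the same.

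### 1.1. Contributions

Our main contribution is an algorithm for this problem, together with upper and lower bounds on the number of honest tasks that it fails. The quantity $D_T$ below is defined in (2). It charges $\log(1+1/\delta)$ for each dimension of the initial subspace and for each dimension that is later replaced, and less for small rotations. Here $\delta$ is the target accuracy.

- **Few-shot guarantee (Theorem 3.1).** Suppose that each task has $2m$ standard Gaussian samples, with $m\ge 12(k+1)/\varepsilon$. With probability $1-p$, all but
$$(1+O(\varepsilon))\frac{r}{k+1}T+O\Big(\frac{n}{\varepsilon^2k}\Big)\Big(D_T+\log\frac1p\Big)$$
honest tasks have risk $O_\varepsilon\big(\mathrm{dist}(\theta_t^*,U_t^*)^2+\delta^2\|\theta_t^*\|^2+\sigma_t^2k/m\big)$. The algorithm is not told $r$, $\delta$, the noise levels or the drift.
- **The price of an attack (Theorem 3.2).** Suppose that the honest tasks are bounded, and that their noise and modeling errors are below a known tolerance. Then $rT/(k+1)$ can be replaced by about $r/(k+1-r)$ per Byzantine message, plus a term $Te^{-\Omega(m)}$.
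- **General tasks (Theorem 3.4).** The same center handles smooth strongly convex losses, with polynomial dependence on their condition number. It then competes with the excess loss of the unknown subspace up to a factor arbitrarily close to one.
- **Optimality (Theorems 4.1 and 4.2).** The coefficients $r/(k+1)$ and $r/(k+1-r)$ cannot be reduced by any method that predicts within a published $k$-dimensional subspace. No method can reduce the order $n/k$ of the drift term.

The upper bounds follow from one result on a tracking meta-problem (Theorem 2.1), which we solve by a rule called Subspace Vote. This result needs only two moments of the honest messages. It depends on their covariance only through its $2(k+1)$ largest eigenvalues. This is what allows $m\ll n$, since the total noise in a message can be about $n/m$ times the error that the message should correct.

### 1.2. Related Work

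The closest work is that of Singh and Vaswani (2024a, 2024b); see Table 1. Other studies of contaminated or Byzantine multi-task learning include Kong, Somani, Kakade, and Oh (2020), Huang, Feng, and Ying (2025), Tian, Li, and Avella Medina (2026), and Toso, Anderson, Pinot, and Gupta (2026). As far as we know, they concern a fixed collection or distribution of tasks. List-decodable regression from batches allows a corrupt majority, but its honest batches share one regression vector (Das, Jain, Kong, & Sen, 2022). Even and Massoulié (2025) treat shared representations for convex losses in the batch setting.

Lifelong learning allows an arbitrary task order (Balcan, Blum, & Vempala, 2015; Cao, Liu, & Vempala, 2022). When the representation fails on a task, these methods learn that task from scratch, using a number of samples that grows with $n$. Online PCA (Warmuth & Kuzmin, 2008) controls the total squared loss of fully observed vectors. Robust subspace tracking mostly addresses sparse corruptions within each vector (He, Balzano, & Lui, 2011; Narayanamurthy & Vaswani, 2018). Feng, Xu, and Mannor (2017) take an online median of mini-batch subspace estimates. We know of no earlier efficient method with a mistake bound of our type from $O(k)$ samples per task, even for a fixed subspace and no attack.

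Several of our ingredients are borrowed.

- Paying for outliers with extra dimensions is known in the offline, fully observed setting (Bhaskara & Kumar, 2018). Steinhardt, Charikar, and Valiant (2018) obtain an operator-norm guarantee in this way when most points are inliers.
- Thresholds given by a ratio of dimensions appear in Hardt and Moitra (2013).
- Normalizing a vector by the current scatter matrix goes back to Tyler (1987).
- Our treatment of small eigenvalues uses a barrier, as in Batson, Spielman, and Srivastava (2012).
- Our shrinking step is a multiplicative analogue of the one in Frequent Directions (Liberty, 2013).
- Theorem 4.1 adapts the paging lower bound of Sleator and Tarjan (1985).

### 1.3. Problem Set up

Fix $1\le r\le k\le n-2$. In each round $t=1,2,\dots$, one node contacts the center.

1. The center publishes a $k$-dimensional subspace $W_t\subset\mathbb R^n$.
2. The adversary, who has seen everything so far, picks an $r$-dimensional subspace $U_t^*$ and decides whether the node is good or Byzantine. For a good node it also picks a task $\theta_t^*\in\mathbb R^n$ and a noise level $\sigma_t\ge0$.
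3. A good node draws $2m$ fresh samples $y=x^\top\theta_t^*+v$, with independent $x\sim\mathcal N(0,I)$ and $v\sim\mathcal N(0,\sigma_t^2)$. It outputs an estimate $\hat\theta_t$ and sends a report $z_t\in\mathbb R^n$. A Byzantine node sends any vector. Sending $0$ means staying silent.

The subspaces $U_t^*$ are only a benchmark, and tasks need not lie in them. Let $\mathcal F_t$ contain everything up to and including step 2 of round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The risk of a good task is $R_t:=\mathbb E_t\|\hat\theta_t-\theta_t^*\|^2$. The set of good rounds is $\mathcal J_{good}$.

We identify a subspace with a matrix whose columns are an orthonormal basis of it, and write $\mathcal P_U$ for the projection onto $U$. For an accuracy $\delta\in(0,1]$, define
$$\mathrm{dist}_\delta(\theta,U)^2:=\min_{u\in U}\big(\|\theta-u\|^2+\delta^2\|u\|^2\big)=\mathrm{dist}(\theta,U)^2+\tfrac{\delta^2}{1+\delta^2}\|\mathcal P_U\theta\|^2.\tag{1}$$
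The function $\mathrm{dist}_\delta(\cdot,U)$ is 1-Lipschitz. If $\vartheta_1,\dots,\vartheta_r$ are the principal angles between $U$ and $U'$, let $SD_\delta(U,U'):=\sum_i\log(1+\delta^{-1}\sin\vartheta_i)$. The drift, including the start-up, is
$$D_T:=r\log(1+1/\delta)+\sum_{t=2}^TSD_\delta(U_{t-1}^*,U_t^*).\tag{2}$$

Throughout, $K:=k+1$ and $\kappa:=K/n<1$, and $C$ denotes a numerical constant. We work in exact real arithmetic.

## 2. Resilient Subspace Tracking

In this section a good report is any random vector with finite conditional second moments. The center's goal is that $W_t$ be close to the mean of $z_t$ whenever $U_t^*$ is.

### 2.1. Subspace Vote

The center stores a positive definite matrix $G$. For $g\ge0$, let
$$\phi(g):=\frac1{\max\{g,\;1+(1-g)/\kappa\}}=\begin{cases}\kappa/(1+\kappa-g),&g\le1,\\ 1/g,&g\ge1.\end{cases}$$
We apply $\phi$ to a matrix through its eigenvalues. The function $g\phi(g)$ is continuous, increases from $0$ to $1$ on $[0,1]$, and equals $1$ afterwards. Thus
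$$\mathrm{srk}(G):=\mathrm{tr}\big(G\phi(G)\big)$$
is a soft count of the eigenvalues of $G$ above $1$.

**Algorithm 1: Subspace Vote (center).**

*Parameters:* $k$ and $\varepsilon\in(0,1/8]$. Set $\eta=\varepsilon^2\kappa/2$ and $G_1=\frac{1+\kappa}2I$.

For $t=1,2,\dots$:

1. Publish the span $W_t$ of the top $k$ eigenvectors of $G_t$, and receive $z_t$.
2. If $z_t=0$, set $G_{t+1}=G_t$ and $w_t=s_t=0$, and go to the next round.
3. Set $w_t=\eta/(z_t^\top\phi(G_t)z_t)$ and $G_t^+=G_t+w_tz_tz_t^\top$.
4. Find the least $s_t\ge0$ with $\mathrm{srk}(e^{-s_t}G_t^+)\le K$, and set $G_{t+1}=e^{-s_t}G_t^+$.

Each report costs one $n\times n$ eigendecomposition and the solution of one monotone scalar equation. Since $\mathrm{srk}(G_1)=n\kappa=K$, we always have $G_t\succ0$ and $\mathrm{srk}(G_t)\le K$.

Step 3 gives every report one vote of size $\eta$, whatever its length. A Byzantine report can hurt only through the shrinking that it causes in step 4. This shrinking is shared among $K$ soft dimensions, and an $r$-dimensional subspace pays for only $r$ of them. By contrast, a good report whose mean is missed by $W_t$ gives almost its whole vote to $U_t^*$.

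**Guarantee.** For a good round let $\mu_t:=\mathbb E_tz_t$, and set
$$d_t:=\mathrm{dist}(\mu_t,W_t),\qquad \Delta_t:=\mathrm{dist}_\delta(\mu_t,U_t^*).$$
Let $\nu_t^2$ be the sum of the $\min(2K,n)$ largest eigenvalues of the conditional covariance of $z_t$. For $\beta\ge\varepsilon$, the *advantage* of the benchmark in round $t$ is
$$a_t:=\frac1{1+\beta}\Big(1-\frac{(1+1/\beta)\Delta_t^2+\nu_t^2}{d_t^2}\Big)_+,$$
with $a_t=0$ if $d_t=0$. The parameters $\beta$ and $\delta$ are used only in the analysis. Let $N_T\le T$ be the number of nonzero reports up to time $T$.

**Theorem 2.1 (Subspace Vote).** *Let $(\mathcal F_t)$ be any filtration for which $z_1,\dots,z_{t-1}$, $U_t^*$ and the event $\{t\in\mathcal J_{good}\}$ are $\mathcal F_t$-measurable. Fix $\beta\ge\varepsilon$, $\delta\in(0,1]$ and $p\in(0,1)$. With probability at least $1-p$, for all $T$,*
$$(1-2\varepsilon)\sum_{t\le T,\ t\in\mathcal J_{good}}a_t\ \le\ \frac{rN_T+2n\varepsilon^{-2}\big(4D_T+\log(1/p)\big)}{k+1}.\tag{3}$$
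*For each fixed $T$, (3) also holds with expectations taken on both sides and $\log(1/p)$ omitted.*

Call a good round *hard* if
$$d_t^2>\Delta_t^2/\varepsilon^2+\nu_t^2/\varepsilon.\tag{4}$$
Take $\beta=\varepsilon$. In a hard round, $(1+1/\varepsilon)\Delta_t^2+\nu_t^2\le\varepsilon(1+\varepsilon)d_t^2$, so $a_t\ge\frac1{1+\varepsilon}-\varepsilon\ge1-2\varepsilon$. Therefore, in both forms of the theorem,
$$(1-4\varepsilon)\,\#\{\text{hard rounds up to }T\}\ \le\ \text{the right side of (3)}.\tag{5}$$

For example, consider online PCA with good data $z_t=\mu_t+\xi_t$. Here $\mu_t\in U_t^*$, and $\xi_t$ has conditional mean zero and covariance at most $\sigma^2I$. In every good round that is not hard, $\mathrm{dist}(\mu_t,W_t)^2\le 2K\sigma^2/\varepsilon+\delta^2\|\mu_t\|^2/\varepsilon^2$. This error does not depend on $n$.

### 2.2. Proof of Theorem 2.1

For a matrix $G\succ0$ write $M=\phi(G)$ and $Q=(G+\beta I)^{-1}$.

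**Lemma 2.2.** *Suppose that $\mathrm{srk}(G)\le K$, and let $W$ be the span of the top $k$ eigenvectors of $G$. Then*

*(a) $0\prec M\preceq I$ and $\mathrm{tr}\,M\le2K$;*

*(b) $\frac{\varepsilon\kappa}2Q\preceq M\preceq(1+\beta)Q$;*

*(c) $I-\mathcal P_W\preceq(1+\beta)Q$.*

*Proof.* All these matrices share an eigenbasis, so it suffices to compare eigenvalues.

(a) Clearly $0<\phi\le1$. For $g\le1$ we have $(1+\kappa)\phi(g)=\kappa+g\phi(g)$, and for $g\ge1$ we have $\phi(g)\le g\phi(g)$. Hence $\mathrm{tr}\,M\le n\kappa+\mathrm{srk}(G)\le2K$.

(b) We have $(g+\beta)\phi(g)\le1+\beta$. The same product is at least $\varepsilon\kappa/2$ for $g\le1$, and at least $1$ for $g\ge1$.

(c) If $K$ eigenvalues were at least $1$, the remaining $n-K\ge1$ positive eigenvalues would force $\mathrm{srk}(G)>K$. So all eigenvalues of $G$ on $W^\perp$ are below $1$. ∎

The next lemma bounds the total shrinking for an arbitrary sequence of reports.

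**Lemma 2.3.** *For all $T$,* $\displaystyle\sum_{t\le T}s_t\le\log2+\frac{\eta N_T}{K(1-\varepsilon^2/2)}$.

*Proof.* Let $f(g)=\int_0^g\phi$ and $F(G)=\mathrm{tr}f(G)\ge0$. The function $f$ is continuously differentiable, and $F(G_1)=n\kappa\log2=K\log2$.

We first bound the increase of $F$ in step 3. Drop the index $t$, and put
$$h(w):=z^\top\phi(G+wzz^\top)z=\tfrac{d}{dw}F(G+wzz^\top).$$
The function $1/\phi$ is piecewise linear with slopes $-1/\kappa$ and $1$. So, for $g\ne g'$,
$$\frac{\phi(g')-\phi(g)}{g'-g}\le\frac{\phi(g)\phi(g')}{\kappa}.$$
Let $(g_i,u_i)$ and $(g_j',u_j')$ be orthonormal eigenpairs of $G$ and $G+wzz^\top$, where $w\ge0$. Then $(g_j'-g_i)\langle u_i,u_j'\rangle=w\langle u_i,z\rangle\langle z,u_j'\rangle$. It follows that
$$\begin{aligned}h(w)-h(0)&=\sum_{i,j}\big(\phi(g_j')-\phi(g_i)\big)\langle z,u_i\rangle\langle u_i,u_j'\rangle\langle u_j',z\rangle\\&=w\sum_{i,j:\ g_i\ne g_j'}\frac{\phi(g_j')-\phi(g_i)}{g_j'-g_i}\langle z,u_i\rangle^2\langle z,u_j'\rangle^2\ \le\ \frac w\kappa\,h(0)h(w).\end{aligned}$$
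For $w\le w_t=\eta/h(0)$, this gives $h(w)\le h(0)/(1-\varepsilon^2/2)$. Integrating,
$$F(G_t^+)-F(G_t)\le\eta/(1-\varepsilon^2/2).$$

In step 4, $\frac d{ds}F(e^{-s}G_t^+)=-\mathrm{srk}(e^{-s}G_t^+)\le-K$ for $0\le s<s_t$. Hence $F(G_{t+1})\le F(G_t^+)-Ks_t$. Sum over $t$ and use $F\ge0$. ∎

We measure how well $G$ has learned an $r$-dimensional subspace $U$ by
$$\Phi(G,U):=-\log\det\big(U^\top\tilde QU\big),\qquad\tilde Q:=Q+(\delta^2/\beta)I.$$
The eigenvalues of $\tilde Q$ lie in $[\delta^2/\beta,(1+\delta^2)/\beta]$. So any two values of $\Phi$ differ by at most $r\log(1+\delta^{-2})\le2r\log(1+1/\delta)$.

**Lemma 2.4.** *For all $G\succ0$ and all $r$-dimensional $U,U'$, we have $\Phi(G,U)-\Phi(G,U')\le4\,SD_\delta(U,U')$.*

*Proof.* Choose orthonormal bases of $U$ and $U'$ with $\langle u_i,u_j'\rangle=\cos\vartheta_i$ if $i=j$, and $0$ otherwise. Replace $u_i$ by $u_i'$, one index at a time. Every intermediate frame is orthonormal.

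The quantity $e^{-\Phi/2}$ is the volume of the frame in the inner product $\tilde Q$. The $i$-th replacement multiplies it by $\mathrm{dist}_{\tilde Q}(u_i',V)/\mathrm{dist}_{\tilde Q}(u_i,V)$, where $V$ is the span of the other $r-1$ vectors. We have $\|u_i'-\cos\vartheta_i\,u_i\|=\sin\vartheta_i$ and $\mathrm{dist}_{\tilde Q}(u_i,V)\ge\delta/\sqrt\beta$. By the triangle inequality, the ratio is at most
$$1+\sin\vartheta_i\sqrt{1+\delta^{-2}}\ \le\ (1+\delta^{-1}\sin\vartheta_i)^2.$$
Take logarithms and sum over $i$. ∎

**Lemma 2.5 (One round).** *There are $\mathcal F_{t+1}$-measurable variables $Y_t\in[0,\varepsilon]$ such that, in every round,*
$$\Phi(G_{t+1},U_t^*)-\Phi(G_t,U_t^*)\ge Y_t-rs_t.$$
*In good rounds, $\mathbb E_tY_t\ge\eta\,a_t/(1+\varepsilon)$.*

*Proof.* Drop the index $t$ and write $U=U_t^*$. Let $S=U^\top\tilde QU$ and $H=QUS^{-1}U^\top Q$. For every vector $\theta$,
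$$\theta^\top H\theta=\theta^\top Q\theta-\min_b\Big[(\theta-Ub)^\top Q(\theta-Ub)+\tfrac{\delta^2}\beta\|b\|^2\Big].\tag{6}$$
In particular $0\preceq H\preceq Q$. Define $Y=w\,z^\top Hz/(1+\varepsilon)$. Lemma 2.2(b) gives $w\,z^\top Qz\le2\eta/(\varepsilon\kappa)=\varepsilon$, so $Y\in[0,\varepsilon]$.

By the Sherman–Morrison formula and the matrix determinant lemma, step 3 increases $\Phi$ by
$$-\log\Big(1-\frac{w\,z^\top Hz}{1+w\,z^\top Qz}\Big)\ge Y.$$
Also $(e^{-s}G^++\beta I)^{-1}\preceq e^s(G^++\beta I)^{-1}$, so step 4 decreases $\Phi$ by at most $rs$. This proves the first claim.

Now take a good round with $d>0$. By the Cauchy–Schwarz inequality,
$$\mu^\top H\mu\le\big(\mathbb E_t\|H^{1/2}z\|\big)^2\le\mathbb E_t\Big[\frac{z^\top Hz}{z^\top Mz}\mathbb 1_{z\ne0}\Big]\;\mathbb E_t[z^\top Mz].$$
The first factor on the right equals $(1+\varepsilon)\mathbb E_tY/\eta$.

Let $A=(1+\beta)\mu^\top Q\mu$. Lemma 2.2(c) gives $A\ge d^2$. Parts (a) and (b) give
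$$\mathbb E_t[z^\top Mz]=\mu^\top M\mu+\mathrm{tr}\big(M\,\mathrm{Cov}_t(z)\big)\le A+\nu^2.$$
Finally, (6) and $Q\preceq I/\beta$ give $\mu^\top H\mu\ge A/(1+\beta)-\Delta^2/\beta$. Hence
$$\frac{1+\varepsilon}{\eta}\,\mathbb E_tY\ge\frac1{1+\beta}\Big(1-\frac{(1+1/\beta)\Delta^2+\nu^2}{A+\nu^2}\Big).$$
The second claim follows because $A+\nu^2\ge d^2$ and $Y\ge0$. ∎

*Proof of Theorem 2.1.* Sum the inequality of Lemma 2.5 over $t\le T$. Use Lemma 2.4 at each change of subspace, the bound on the range of $\Phi$, and Lemma 2.3. Since $\log2\le\log(1+1/\delta)$, we obtain the deterministic bound
$$\sum_{t\le T}Y_t\le4D_T+\frac{r\eta N_T}{K(1-\varepsilon^2/2)}.\tag{7}$$

For $y\in[0,\varepsilon]$ we have $e^{-y}\le1-(1-\varepsilon/2)y$. So $\exp\sum_{t\le T}\big((1-\varepsilon/2)\mathbb E_tY_t-Y_t\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-p$, for all $T$,
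$$(1-\varepsilon/2)\sum_{t\le T}\mathbb E_tY_t\le\sum_{t\le T}Y_t+\log(1/p).$$
Combine this with (7) and Lemma 2.5, and multiply by $(1-\varepsilon^2/2)/\eta$. We get (3), because $(1-\varepsilon/2)(1-\varepsilon^2/2)/(1+\varepsilon)\ge1-2\varepsilon$ and $1/\eta=2n/(\varepsilon^2K)$. For the second form, take expectations in (7) instead. ∎

## 3. Resilient Federated Online Few-Shot Learning

### 3.1. Linear Tasks

As in AltGDmin, a good node performs one minimization and one gradient step. It splits its samples into two halves, $(X,y)$ and $(X',y')$, with $m$ rows each.

**Algorithm 2: good node in round $t$.**

1. Output $\hat\theta_t=W_t(XW_t)^\dagger y$.
2. Report $z_t=\hat\theta_t+\frac1mX'^\top(y'-X'\hat\theta_t)$.

The node downloads $nk$ numbers, uploads $n$ numbers, and uses $O(mnk)$ operations.

**Theorem 3.1 (Online few-shot learning).** *Consider Algorithms 1 and 2 in the setting of Sec. 1.3, with $m\ge12(k+1)/\varepsilon$. Fix $\delta\in(0,1]$ and $p\in(0,1)$. With probability at least $1-p$, for all $T$, the bound*
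$$R_t\le\frac4{\varepsilon^2}\Big(\mathrm{dist}(\theta_t^*,U_t^*)^2+\delta^2\|\theta_t^*\|^2\Big)+\frac{25}{\varepsilon}\cdot\frac{(k+1)\sigma_t^2}m\tag{8}$$
*holds for all good rounds $t\le T$ except at most*
$$\frac{rT+2n\varepsilon^{-2}\big(4D_T+\log(1/p)\big)}{(1-4\varepsilon)(k+1)}.$$

*Proof.* Condition on $\mathcal F_t$, drop the index $t$, and let $d=\mathrm{dist}(\theta^*,W)$. The vector $e=y-X\mathcal P_W\theta^*$ has law $\mathcal N(0,(d^2+\sigma^2)I)$ and is independent of $XW$. We have $\hat\theta-\mathcal P_W\theta^*=W(XW)^\dagger e$. The mean of the inverse Wishart distribution then gives
$$R=d^2+(d^2+\sigma^2)\frac{k}{m-k-1}\le2d^2+\frac{2K\sigma^2}m.\tag{9}$$
In particular $R+\sigma^2\le2(d^2+\sigma^2)$.

Let $\rho=\theta^*-\hat\theta$. Given $\hat\theta$, the report has mean $\theta^*$ and covariance $\frac1m\big((\|\rho\|^2+\sigma^2)I+\rho\rho^\top\big)$. So $\mu=\theta^*$, and
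$$\nu^2\le\frac{2K(R+\sigma^2)+R}m\le\frac{6K}m(d^2+\sigma^2).$$
Suppose that the round is not hard. Since $6K/(\varepsilon m)\le1/2$, the negation of (4) yields
$$d^2\le\frac{2\Delta^2}{\varepsilon^2}+\frac{12K\sigma^2}{\varepsilon m}.\tag{10}$$
Together with (9) and (1), this proves (8). The hard rounds are counted by (5). ∎

Suppose that only a fraction $\alpha$ of the rounds are good, where $\alpha$ may be far below $1/2$. Take $k$ to be a large multiple of $r/\alpha$. The first term of the count is then a small fraction of the good rounds, and each task needs only $O(r/\alpha)$ samples.

### 3.2. Reporting Only on Failure

The term $rT/(k+1)$ arises because every node votes. It can be removed if a tolerance $\omega\in(0,1]$ is known. Modify Algorithm 2 so that the node stays silent when
$$\|y-X\hat\theta_t\|^2\le(m-k)\,\omega^2.$$
Let $B_T$ be the number of nonzero Byzantine reports up to time $T$.

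**Theorem 3.2 (Price of an attack).** *Let $m\ge12(k+1)/\varepsilon$ and $(1-5\varepsilon)(k+1)>r$, and set $\delta=\varepsilon\omega/4$. Assume that every good task satisfies $\|\theta_t^*\|\le1$, $\mathrm{dist}(\theta_t^*,U_t^*)\le\delta$ and $\sigma_t\le\omega/4$. For the modified algorithm, the expected number of good rounds $t\le T$ with $R_t>5\omega^2$ is at most*
$$\frac{r\big(\mathbb EB_T+Te^{-m/16}\big)+8n\varepsilon^{-2}\,\mathbb ED_T}{(1-5\varepsilon)(k+1)-r}.$$

*Proof.* We keep the notation of the previous proof, and use "hard" as defined for the unmodified report.

The residual $y-X\hat\theta$ is the component of $e$ orthogonal to the columns of $XW$. Its squared norm has law $(d^2+\sigma^2)\chi^2_{m-k}$. It is independent of $XW$ and the other component of $e$ jointly, and hence of the unmodified report. So we may add the decision to speak to $\mathcal F_t$ without changing the law of a spoken report. Thus (5) bounds the number $H_T$ of hard rounds in which the node speaks.

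In a good round that is not hard, $\Delta^2\le2\delta^2$ and (10) give $d^2+\sigma^2\le\omega^2/4+2\sigma^2\le\omega^2/2$. By the Chernoff bound, the node then speaks with probability at most $e^{-(m-k)/8}\le e^{-m/16}$. Hence $\mathbb EN_T\le\mathbb EB_T+\mathbb EH_T+Te^{-m/16}$, and the expectation form of (5) gives
$$\big((1-4\varepsilon)K-r\big)\mathbb EH_T\le r\big(\mathbb EB_T+Te^{-m/16}\big)+8n\varepsilon^{-2}\,\mathbb ED_T.$$

If $R_t>5\omega^2$, then $d^2>2\omega^2$ by (9), so the round is hard. By Chebyshev's inequality, the node is silent with probability at most $8/(m-k)\le\varepsilon$. The expected number of such rounds is therefore at most $\mathbb EH_T/(1-\varepsilon)$. Finally, $(1-\varepsilon)((1-4\varepsilon)K-r)\ge(1-5\varepsilon)K-r$. ∎

An honest task that violates these assumptions can be counted as Byzantine.

As an example, take $k=8r$, $\varepsilon=1/8$ and a fixed subspace. The expected number of failures is then at most
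$$\tfrac12\big(\mathbb EB_T+Te^{-m/16}\big)+Cn\log(2/\omega).$$
With $m$ of order $r$, the tasks counted by the last term hold $O(nr\log(2/\omega))$ samples in total. This is true for every task order.

### 3.3. Unknown Covariances and General Losses

When the features are not isotropic, a gradient step is biased and need not land near $\theta_t^*$. Theorem 2.1 asks for much less: the step only has to land slightly closer to $U_t^*$ than to $W_t$. We show that a long gradient step does this.

Let a good task be a loss $\mathcal L_t:\mathbb R^n\to\mathbb R$, chosen in step 2 of Sec. 1.3, that is 1-strongly convex and $\Lambda$-smooth. Write $\mathcal E_t(\theta)=\mathcal L_t(\theta)-\min\mathcal L_t$. Let $\bar\theta_t$ be the minimizer of $\mathcal L_t$ over $W_t$. The benchmark is
$$\mathcal E_t^*:=\min_{u\in U_t^*}\Big(\mathcal E_t(u)+\tfrac{\delta^2}2\|u\|^2\Big).$$
A good node computes an estimate $\hat\theta_t\in W_t$ and a gradient estimate $\hat g_t$, and reports $z_t=\hat\theta_t-\hat g_t$.

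**Assumption 3.3.** There are a constant $A_0\ge0$ and $\mathcal F_t$-measurable numbers $\varsigma_t$ such that, with $V_t=A_0\mathcal E_t(\bar\theta_t)+\varsigma_t^2$,
$$\mathbb E_t\|\hat\theta_t-\bar\theta_t\|^2\le\frac{kV_t}m,\qquad\mathbb E_t[\hat g_t\mid\hat\theta_t]=\nabla\mathcal L_t(\hat\theta_t),\qquad\mathbb E_t\,\mathrm{Cov}_t(\hat g_t\mid\hat\theta_t)\preceq\frac{V_t}mI.$$

This asks for the usual accuracy on one $k$-dimensional convex problem and for one mini-batch gradient. We verify it in two cases below.

**Theorem 3.4 (General losses).** *Consider Algorithm 1 with $\varepsilon=1/8$, and suppose that Assumption 3.3 holds. Fix $\gamma,\delta\in(0,1]$ and $p\in(0,1)$, and let $m\ge1600A_0\Lambda^4\gamma^{-2}(k+1)$. With probability at least $1-p$, for all $T$, the bound*
$$\mathbb E_t\,\mathcal E_t(\hat\theta_t)\le(1+2\gamma)\,\mathcal E_t^*+C\,\frac{\Lambda^4}{\gamma^2}\cdot\frac{k\varsigma_t^2}m$$
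*holds for all good rounds $t\le T$ except at most*
$$C\,\frac{\Lambda^2}{\gamma^2}\cdot\frac{rT+n\big(D_T+\log(1/p)\big)}k.$$

*Proof.* Drop the index $t$ and let $E=\mathcal E(\bar\theta)$. The gradient $\bar g=\nabla\mathcal L(\bar\theta)$ is orthogonal to $W$, and $2E\le\|\bar g\|^2\le2\Lambda E$. Smoothness and the bound on $m$ give
$$\mathbb E_t\,\mathcal E(\hat\theta)\le E+\frac{\Lambda kV}{2m}\le\Big(1+\frac\gamma2\Big)E+\frac{\Lambda k\varsigma^2}{2m}.$$
So the claimed bound holds unless
$$E>\max\Big\{(1+\gamma)\mathcal E^*,\ \frac{1600\Lambda^4K\varsigma^2}{\gamma^2m}\Big\}.\tag{11}$$
It remains to count the rounds that satisfy (11). Put $c=\gamma/(2\Lambda)\le1/2$ and $\bar z=\bar\theta-\bar g$. Then $\mathrm{dist}(\bar z,W)=\|\bar g\|$.

For any $u$, strong convexity gives
$$\|\bar z-u\|^2=\|\bar g\|^2+2\bar g^\top(u-\bar\theta)+\|u-\bar\theta\|^2\le\|\bar g\|^2+2\big(\mathcal E(u)-E\big).$$
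Add $\delta^2\|u\|^2$ and minimize over $u\in U^*$. By (11),
$$\mathrm{dist}_\delta(\bar z,U^*)^2\le\|\bar g\|^2-2(E-\mathcal E^*)\le\|\bar g\|^2-\gamma E\le(1-c)\|\bar g\|^2.$$

The map $\theta\mapsto\theta-\nabla\mathcal L(\theta)$ is $\Lambda$-Lipschitz. Let $b^2=\Lambda^2KV/m$. Assumption 3.3 and the law of total covariance give
$$\|\mu-\bar z\|\le b,\qquad\nu^2\le b^2+2KV/m\le3b^2.$$
By (11) and the bound on $m$, we have $b^2\le\gamma^2E/(800\Lambda^2)\le(c\|\bar g\|/20)^2$.

Therefore $d\ge(1-0.05c)\|\bar g\|$ and $\Delta\le(1-0.45c)\|\bar g\|$. It follows that $\Delta^2/d^2\le1-0.4c$ and $\nu^2/d^2\le0.01c$. With $\beta=10/c$,
$$a_t\ge\frac{0.29c}{1+10/c}\ge\frac{c^2}{40}=\frac{\gamma^2}{160\Lambda^2}.$$
Theorem 2.1 now bounds the number of such rounds. ∎

**Regression with unknown task-specific covariance.** Let $x\sim\mathcal N(0,\Sigma_t)$ with $I\preceq\Sigma_t\preceq\Lambda I$, and let $\mathcal L_t$ be half the mean squared prediction error. Run Algorithm 2 unchanged, with $m\ge2K$. Put $q^2=2\mathcal E_t(\bar\theta_t)+\sigma_t^2$. As in (9),
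$$\mathbb E_t\|\Sigma_t^{1/2}(\hat\theta_t-\bar\theta_t)\|^2=\frac{q^2k}{m-k-1}\le\frac{2q^2k}m.$$
Given $\rho=\theta_t^*-\hat\theta_t$, the mini-batch gradient has covariance
$$\tfrac1m\big((\rho^\top\Sigma_t\rho+\sigma_t^2)\Sigma_t+\Sigma_t\rho\rho^\top\Sigma_t\big)\preceq\tfrac{2\Lambda}m(\rho^\top\Sigma_t\rho+\sigma_t^2)I.$$
The expectation of the right side is at most $(4\Lambda q^2/m)I$. So Assumption 3.3 holds with $A_0=8\Lambda$ and $\varsigma_t^2=4\Lambda\sigma_t^2$. No node has to estimate $\Sigma_t$.

**Stochastic convex losses.** Suppose that each sample gives an unbiased gradient with covariance at most $\sigma^2I$. Ridge-regularized logistic regression with bounded feature second moments is an example.

Starting from $0$, run $m$ steps of SGD within $W_t$, with step sizes $1/(j+\Lambda)$ for $j=0,\dots,m-1$. The mean squared distances $e_j$ to $\bar\theta_t$ satisfy
$$(j+\Lambda)^2e_{j+1}\le(j+\Lambda-1)^2e_j+k\sigma^2,\qquad e_0\le\|\nabla\mathcal L_t(0)\|^2.$$
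Sum these inequalities, and use the other $m$ samples for $\hat g_t$. Assumption 3.3 then holds with $A_0=0$ and $\varsigma_t^2=\sigma^2+\Lambda^2\|\nabla\mathcal L_t(0)\|^2/(mk)$.

## 4. Lower Bounds and Comparison

**Theorem 4.1 (Attack term).** *Consider any method, possibly randomized, whose estimate $\hat\theta_t$ lies in the published subspace $W_t$. For every $T$ there is an adversary with a fixed $U^*$ and noiseless unit-norm good tasks in $U^*$ such that the following hold.*

- *Every good task has $R_t\ge1/(k+1)$.*
- *The expected number of good tasks is at least $\frac r{k+1}T$, and hence at least $\frac r{k+1-r}\mathbb EB_T$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis. Since $\sum_{i\le K}\|\mathcal P_{W_t}e_i\|^2\le k$, some $i_t\le K$ has $\mathrm{dist}(e_{i_t},W_t)^2\ge1/K$. Take the least such index.

Draw a uniformly random $r$-element set $S\subset\{1,\dots,K\}$, and let $U^*=\mathrm{span}\{e_i:i\in S\}$. In round $t$ the node runs the honest protocol on the task $e_{i_t}$. It is declared good if $i_t\in S$ and Byzantine otherwise.

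The transcript is independent of $S$. So the expected number of good rounds is $rT/K$, and some fixed $S$ attains at least this value. For that $S$, we have $\mathbb EB_T\le(K-r)T/K$. ∎

For small $\delta$ and $\omega$, all these good tasks are exceptions in the sense of Theorems 3.1 and 3.2, while $D_T$ does not grow with $T$. So the coefficients of $T$ in Theorem 3.1 and of $\mathbb EB_T$ in Theorem 3.2 are sharp as $\varepsilon\to0$.

**Theorem 4.2 (Drift term).** *Let $\Gamma\ge1$, $8\Gamma\delta^2\le1$ and $n-r\ge64\Gamma(k+1)$. Fix the noise level by $\sigma^2(k+1)/m=\delta^2$. Let $J\ge1$ and*
$$T=J\Big\lfloor\frac{n-r}{64\Gamma(k+1)}\Big\rfloor.$$
*There is a random attack-free sequence of unit-norm tasks $\theta_t^*\in U_t^*$ with*
$$D_T\le r\log(1+1/\delta)+J\log(1+6\sqrt\Gamma)$$
*on which every method has $R_t>\Gamma\delta^2$ in at least $T/8$ rounds in expectation. This holds even if the method sees all raw data and may output any vector.*

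*Proof.* We use Assouad's argument. Let $n'=n-r$ and $b^2=8\Gamma\delta^2$. Divide time into $J$ phases of equal length $\ell=T/J$. In each phase, draw a fresh uniform sign vector $\xi$ supported on the last $n'$ coordinates, and use
$$\theta^*=\sqrt{1-b^2}\,e_r+b\,\xi/\sqrt{n'},\qquad U^*=\mathrm{span}(e_1,\dots,e_{r-1},\theta^*).$$
Between two phases at most one principal angle is nonzero, and its sine is at most $2b$. This gives the bound on $D_T$.

Flipping one sign of $\xi$ changes the law of the data of a phase by a Kullback–Leibler divergence of
$$2m\ell\cdot\frac{4b^2/n'}{2\sigma^2}=\frac{32\Gamma K\ell}{n'}\le\frac12.$$
By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$.

Let $h_t$ be the fraction of the last $n'$ coordinates on which $\hat\theta_t$ has the wrong sign, with zero counted as positive. Then $\mathbb Eh_t\ge1/4$ and $R_t\ge b^2\,\mathbb E_th_t$. Since $\mathbb E_th_t\in[0,1]$, it exceeds $1/8$ with probability at least $1/8$. On that event $R_t>b^2/8=\Gamma\delta^2$. ∎

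With $\Gamma=4\varepsilon^{-2}+25\varepsilon^{-1}$, these rounds violate (8). If $k+1\ge32r$, the first term of Theorem 3.1 accounts for at most $T/16$ of them. Letting $J$ grow shows that, for fixed $\varepsilon$, a cost of order $n/k$ per unit of drift is necessary.

**Comparison with the Subspace Median approach.** Table 1 compares the two guarantees. The batch method outputs a subspace of dimension exactly $r$, recovers every training task, and allows the attacker to see all the data in advance. Ours does not have these three properties. It needs neither an honest majority nor well-spread tasks, it follows drift, and it works when no node or group of nodes can estimate the subspace.

| | Byz-AltGDmin (Singh & Vaswani, 2024a) | Subspace Vote |
|---|---|---|
| Tasks | batch of $q$, incoherent and well conditioned | any sequence, each seen once |
| Subspace | fixed, contains the tasks | drifting, only a benchmark |
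| Byzantine nodes | fraction below $0.4$ | any number, at cost about $r/(k+1)$ per round |
| Local samples | order $(n+q)r^2\log(1/\delta)$ per group of nodes | order $k$ per node |
| Upload | $nr$ per iteration | $n$ per task |
| Dimension of representation | $r$ | $k$ |

*Table 1: Guarantees for linear tasks with standard Gaussian features.*

## 5. Conclusions and Future Work

We showed that a drifting linear representation can be learned online from few-shot tasks alone, in polynomial time and without an honest majority. For linear Gaussian tasks and a published representation of dimension $k$, we found the sharp rate at which attacks cause failures, and the order of the number of failures caused by drift.

Three questions remain open. The center stores an $n\times n$ matrix, and we do not know whether memory of order $nk$ suffices against an attacker who sees the center's state. Our proof uses fresh samples, so it does not cover an attacker who knows future data. We also have not optimized the dependence on the condition number $\Lambda$ in Theorem 3.4.
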